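\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,booktabs,enumitem,algorithm}
\usepackage[noend]{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}[lemma]{Corollary}
\newtheorem{definition}[lemma]{Definition}
\newcommand{\myparagraph}[1]{\smallskip\noindent{\bf #1.}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\tO}{\tilde{O}}
\newcommand{\wmin}{w_{\min}}
\newcommand{\alg}{\textsc{FlipHAC}}
\newcommand{\rec}{\mathrm{rec}}

\title{Exact Average-Linkage Graph Clustering in Nearly-Linear Time\\ for Bounded or Noisy Weights}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider exact hierarchical agglomerative clustering (HAC) with average linkage on a graph with $n$ vertices and $m$ edges. Dhulipala et al.\ (ICML 2021) solved this problem in $\tO(n\sqrt m)$ time and asked for a nearly-linear algorithm. We give a simple deterministic algorithm that takes $O(m\log^2 n)$ time on every unweighted graph, and $O(mU\log^2 n)$ time when the weights lie in $[1,U]$. If the weights are integers, it also runs in $\tO(m^{5/6}(nU)^{1/3})$ time, which on sparse graphs beats $n^{3/2}$ polynomially for all $U\le n^{1-\Omega(1)}$. On arbitrary weights perturbed by relative noise of magnitude $1/\phi$, its expected time is $\tO(\phi m)$. It never takes more than $\tO(n\sqrt m)$ time. Under the combinatorial Boolean matrix multiplication conjecture, the resulting exponents are optimal among combinatorial algorithms, for every density, weight range and noise level.
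\end{abstract}

\section{Introduction}

Hierarchical clustering describes a data set by a tree of nested groups. The standard way to build the tree is \emph{hierarchical agglomerative clustering (HAC)}, which starts from singletons and keeps joining the most similar pair of clusters. Under \emph{average linkage}, the similarity of two clusters is the mean similarity between their members. Large inputs are usually given as sparse graphs in which a missing edge stands for similarity zero, and one would like the running time to be close to the number of edges.

The obstacle is that a merge changes the similarity of the new cluster to all of its neighbors. Dhulipala, Eisenstat, \L\k{a}cki, Mirrokni and Shi~\cite{DELMS21} handled this with a dynamic low-outdegree orientation. Their main theorem computes the exact hierarchy in $\tO(n\sqrt m)$ time, and they asked whether nearly-linear time is possible. Bateni et al.~\cite{BDGHJL24} then showed that, conditionally, combinatorial algorithms need $n^{3/2-o(1)}$ time on sparse graphs.

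The hard instances of~\cite{BDGHJL24} have weights that span a polynomial range and are tuned to inverse-polynomial precision. This leaves two questions. Is the problem still hard when the weights are of comparable size, or all equal? Is it still hard when the weights are slightly noisy? We show that in both cases it can be solved exactly in nearly-linear time, on every graph.

\subsection{Our Contributions}

All of our upper bounds concern one algorithm, which has no parameters. Let $w(E)$ be the total edge weight and $\wmin$ the smallest edge weight. Let $h$ be the height of the output, and $\bar\alpha$ the largest arboricity of the contracted graphs that arise during the run. Random weights are \emph{$\phi$-smooth} if they are independent and each $w(e)$ has a density bounded by $\phi/b_e$ on some interval $(0,b_e]$ that contains its support. The scales $b_e$ are arbitrary. For example, multiplying any fixed positive weights by independent uniform factors from $[1-1/\phi,1]$ gives $\phi$-smooth weights.

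\begin{theorem}\label{thm:main}
The deterministic algorithm \alg{} computes exact average-linkage HAC on every graph with positive edge weights. Its running time satisfies all of the following bounds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $O\big((w(E)/\wmin)\log^2 n\big)$.
\item $O\big(\sqrt m\,(n\cdot w(E))^{1/3}\log^2 n\big)$, if the weights are integers.
\item $O(\phi\, m\log^3 n)$ in expectation, if the weights are $\phi$-smooth.
\item $O(n\sqrt m\log n+m\log^2 n)$, as well as $O(n\bar\alpha\log^2 n)$ and $O(m(h+\log n)\log n)$.
\end{enumerate}
\end{theorem}

Parts (a)--(c) are the new bounds. Part (d) says that the algorithm also attains the $\tO(n\sqrt m)$ and $\tO(n\bar\alpha)$ bounds of~\cite{DELMS21} and the $\tO(mh)$ bound of~\cite{BDGHJL24}. Table~\ref{tab:results} lists the consequences.

\begin{table}[t]
\centering
\begin{tabular}{lll}
\toprule
Weights & Previous bound~\cite{DELMS21} & This paper\\
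\midrule
All equal, or of polylogarithmic ratio & $n\sqrt m$ & $m$\\
Reals in $[1,U]$ & $n\sqrt m$ & $\min\{mU,\ n\sqrt m\}$\\
Integers in $[1,U]$ & $n\sqrt m$ & $\min\{mU,\ m^{5/6}(nU)^{1/3},\ n\sqrt m\}$\\
$\phi$-smooth (expected time) & $n\sqrt m$ & $\min\{m\phi,\ n\sqrt m\}$\\
\bottomrule
\end{tabular}
\caption{Time for exact average-linkage HAC on arbitrary graphs, without logarithmic factors. Theorem~\ref{thm:lower} gives matching conditional lower bounds for combinatorial algorithms.}
\label{tab:results}
\end{table}

\myparagraph{Bounded weights}
Part (a) answers the question of~\cite{DELMS21} whenever the average weight is within a polylogarithmic factor of the smallest one. This covers unweighted graphs, and also the weights $1/\log(d(u)+d(v))$ used in the graph experiments of~\cite{DELMS21}, where $d$ denotes degree. For integer weights and $m=O(n)$, our bound is $\tO(nU)$ up to $U=n^{1/4}$ and $\tO(n^{7/6}U^{1/3})$ from there up to $U=n$.

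\myparagraph{Noisy weights}
Part (c) places no restriction on the range of the weights. It also gives a strong form of approximation for every input. In expected time $\tO(m/\epsilon)$, one obtains the exact hierarchy of a graph whose weights are within a factor $1-\epsilon$ of the given ones (Corollary~\ref{cor:backward}).

\myparagraph{Lower bounds}
We prove that no exponent in the last column of Table~\ref{tab:results} can be lowered by a combinatorial algorithm, unless the combinatorial Boolean matrix multiplication (BMM) conjecture fails. For adversarial weights of unrestricted range we do not improve on $\tO(n\sqrt m)$. Our lower bound shows that, at any density, a polynomial improvement there would need non-combinatorial methods or would refute the conjecture.

\subsection{Related Work}

Quadratic-time algorithms for a full similarity matrix are classical; see~\cite{Epp00,Mul11}. For graphs, we know of no published exact bounds beyond those recovered in Theorem~\ref{thm:main}(d). Even on unweighted graphs with $m=O(n)$, those bounds can all be $\Omega(n^{3/2})$, as the disjoint union of a clique on $\sqrt n$ vertices and a large star shows. Approximate average linkage can be computed in nearly-linear time~\cite{DELMS21} and in polylogarithmic depth, while the exact problem is P-complete~\cite{DELMS22}.

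Our algorithm is built from known parts. Storing an edge at one endpoint, with the size of that endpoint left as an implicit factor, comes from~\cite{DELMS21}, as does merging neighbor structures from small to large. Repairing an outdated bound only when it reaches the top of a heap is the lazy greedy method~\cite{Min78}, which appears for HAC in~\cite{Mul11}. Handing an edge to the endpoint that has changed resembles the orientation rule of Brodal and Fagerberg~\cite{BF99} and the flipping game of Kaplan and Solomon~\cite{KS18}. What is new is the combination and its analysis.

Smoothed analysis is due to Spielman and Teng~\cite{ST04}. We use a scaled version of the bounded-density model of Beier and V\"ocking~\cite{BV06}. The device of fixing all weights but one comes from their work and from the isolation lemma~\cite{MVV87}.

Our lower bound extends the reduction of~\cite{BDGHJL24}, in which core vertices absorb leaves in rounds. We vary the number of rounds, replace the leaves by small clusters so that the weights can be small integers, and make the construction tolerate noise. The recent combinatorial algorithm for BMM in~\cite{CLW26} saves a factor $2^{\Omega(\sqrt{\log n})}$, which is consistent with the conjecture. The algorithms that refuted the 3SUM and APSP hypotheses~\cite{AV26} are algebraic.

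\subsection{Preliminaries}

The input is a simple undirected graph $G=(V,E,w)$ with $n$ vertices, $m$ edges, positive weights and no isolated vertices. For $F\subseteq E$, let $w(F)$ be its total weight. For disjoint $A,B\subseteq V$, let $w(A,B)$ be the total weight of the edges between them. Arithmetic operations and comparisons on weights take unit time; for polynomially bounded integer weights the word RAM suffices. The notation $\tO$ hides powers of $\log n$.

The \emph{arboricity} of a graph is the least number of forests that cover its edges. In a graph of arboricity $\alpha$, any $k$ vertices span at most $\alpha k$ edges, and the edges can be oriented so that all outdegrees are at most $\alpha$.

\section{Graph-Based HAC}\label{sec:hac}

The \emph{similarity} of clusters $A$ and $B$ is $\W(A,B)=w(A,B)/(|A||B|)$. Starting from singletons, HAC merges a pair of largest similarity until no two clusters are adjacent. The output is the sequence of merges, which determines the dendrogram. As in~\cite{DELMS21}, a run is \emph{$\epsilon$-close} if every merge has at least $1-\epsilon$ times the largest current similarity.

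\emph{Step $t$} is the period that ends with the $t$-th merge, and the clusters in step $t$ are those present before that merge. Let $\lambda_t$ be the largest similarity in step $t$. The final clustering counts as one more step, with $\lambda_t=0$. Since $\W(A\cup B,C)$ is a weighted average of $\W(A,C)$ and $\W(B,C)$, we have $\lambda_1\ge\lambda_2\ge\cdots$.

\myparagraph{Links}
A \emph{link} $\ell$ is the set of all edges between two adjacent clusters, which are its two \emph{sides}. When $A$ and $B$ merge, the link between them disappears. For each common neighbor $C$, the links from $A$ and from $B$ to $C$ are replaced by their union, which we regard as a new link. All other links survive. Thus $w(\ell)$ is fixed during the life of $\ell$, while its sides may grow. Each new link replaces two old ones, so at most $2m$ links ever exist.

The \emph{label} of a link is the smallest index of an edge in it. We break all ties in favor of the larger label, so the run is determined by the weights.

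\section{Algorithmic Framework}\label{sec:framework}

\myparagraph{Overview}
One side of each link is its \emph{owner} and the other is its \emph{guest}. The link records the size that its guest had at some earlier time. Growth of the owner is accounted for automatically, and growth of the guest is ignored, so we hold an overestimate of each similarity. We always inspect the link with the largest estimate. If its record is up to date, we merge its sides. Otherwise the two sides exchange roles.

\subsection{Algorithm}

\myparagraph{Data Structures}
A link $\ell$ stores its weight, its label, its owner, its guest and the recorded size $\rec(\ell)$. It is \emph{fresh} if $\rec(\ell)$ equals the current size of its guest. Its \emph{estimate} is
\[
\widehat{\W}(\ell)=\frac{w(\ell)}{\rec(\ell)\cdot|\mathrm{owner}(\ell)|}.
\]
The estimate is at least the similarity of $\ell$, with equality exactly when $\ell$ is fresh.

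Each cluster stores its size, a dictionary from its neighbors to its links, and a heap of the links it owns, keyed by $w(\ell)/\rec(\ell)$. A global heap contains the top link of every nonempty cluster heap, keyed by its estimate. All of these are balanced search trees. Algorithm~\ref{alg:flip} gives the procedure. We call an execution of its last line a \emph{flip}.

\begin{algorithm}[t]
\caption{$\alg(G)$}\label{alg:flip}
\begin{algorithmic}[1]
\State Make every edge a link with an arbitrary owner and $\rec=1$.
\While{some link exists}
  \State Let $\ell$ be the link of largest estimate, breaking ties by label.
  \If{$\ell$ is fresh}
    \State Merge the sides of $\ell$. Surviving links keep their roles and records.
    \State Give each new link an arbitrary owner, and make it fresh.
  \Else
    \State Exchange the owner and the guest of $\ell$, and set $\rec(\ell)$ to the size of the new guest.
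  \EndIf
\EndWhile
\end{algorithmic}
\end{algorithm}

\subsection{Analysis}

\begin{lemma}\label{lem:impl}
\alg{} is correct. If it performs $R$ flips, it takes $O((m\log n+R)\log n)$ time.
\end{lemma}
\begin{proof}
Estimates are upper bounds, so a fresh link that comes first by estimate also comes first by similarity, ties included. A flipped link is fresh, so no link is flipped twice in one step, and the algorithm terminates.

A flip changes two cluster heaps and their entries in the global heap. To merge $A$ and $B$ with $|A|\le|B|$, we reuse the structures of $B$ and process the links of $A$ one at a time. Each is deleted, redirected to $B$, or combined with a link of $B$. This takes $O(1)$ tree operations, including those at the other side of the link. We then update the size of $B$ and its entry in the global heap. The number of links of $A$ is at most the sum of the degrees in $G$ of its vertices. A vertex is in the smaller cluster of at most $\log_2 n$ merges, so all merges together take $O(m\log n)$ tree operations.
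\end{proof}

It remains to count flips. We use only the following two properties of the algorithm.

\begin{lemma}\label{lem:flip}
Suppose that a link is flipped in steps $t_1<t_2<\dots<t_r$, and let $\sigma_i$ be its similarity in step $t_i$.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item For $i<r$, we have $\lambda_{t_{i+1}}\le\sigma_i$.
\item For $i<r$, the side that becomes the guest in step $t_i$ takes part in one of the merges $t_i,\dots,t_{i+1}-1$. Hence for $i\le r-2$, each side takes part in one of the merges $t_i,\dots,t_{i+2}-1$.
\end{enumerate}
\end{lemma}
\begin{proof}
After flip $i$ the estimate equals $\sigma_i$, and it does not increase before flip $i+1$. At that moment it is the largest estimate, so it is at least $\lambda_{t_{i+1}}$. This proves (i). For (ii), the link stays fresh until its guest grows, and the two sides alternate as guest.
\end{proof}

\begin{definition}\label{def:block}
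A \emph{block} of a link consists of four consecutive flips, in steps $t_i,\dots,t_{i+3}$ with $i\equiv1\pmod 3$. It \emph{covers} the merges $t_i,\dots,t_{i+3}-1$. Let $a,c$ be the sizes of the two sides in step $t_i$, and $a',c'$ their sizes in step $t_{i+3}$. The \emph{growth} of the block is $\ln(a'c'/(ac))$.
\end{definition}

A link with $r\ge1$ flips has $\lfloor(r-1)/3\rfloor$ blocks. If $K$ is the total number of blocks, then
\begin{equation}\label{eq:RK}
R\le 3K+6m.
\end{equation}
The next lemma says that, within a block, each side has a merge that nearly ties with the link.

\begin{lemma}\label{lem:block}
In every block of a link $\ell$, each side takes part in a covered merge whose similarity lies in $[\,w(\ell)/(a'c'),\ w(\ell)/(ac)\,]$.
\end{lemma}
\begin{proof}
By Lemma~\ref{lem:flip}(ii), each side takes part in a merge $t$ with $t_{i+1}\le t<t_{i+3}$. By Lemma~\ref{lem:flip}(i), $\lambda_t\le\lambda_{t_{i+1}}\le w(\ell)/(ac)$. Also $\lambda_t$ is at least the similarity of $\ell$ in step $t$, which is at least $w(\ell)/(a'c')$.
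\end{proof}

A block \emph{separates} vertices $u$ and $v$ if they lie on opposite sides of its link at its first flip. In particular, a block of $\ell$ separates the endpoints of every edge of $\ell$.

\begin{lemma}\label{lem:budget}
The blocks that separate two given vertices cover disjoint sets of merges, and their growths sum to at most $2\ln n$. Consequently,
\[
\sum_{\text{blocks}} w(\ell)\cdot\mathrm{growth}\ \le\ 2\,w(E)\ln n,
\]
where $\ell$ denotes the link of the block.
\end{lemma}
\begin{proof}
Let $C_u$ and $C_v$ be the current clusters of the two vertices. In each step at most one link joins them, and the blocks of one link cover disjoint sets of merges. The growth of a separating block is the increase of $\ln(|C_u||C_v|)$ over the merges it covers. This quantity never decreases and lies in $[0,2\ln n]$. For the last claim, apply this bound to the endpoints of each edge $e$, multiply by $w(e)$, and sum.
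\end{proof}

\section{Average Linkage}\label{sec:avg}

We now prove the four parts of Theorem~\ref{thm:main}. The longer proofs are deferred to Appendix~\ref{app:proofs}.

\subsection{Bounded weights}

A cluster $B$ adjacent to $A$ has similarity at least $\wmin/(|A||B|)$ to it. So when $A$ merges at a low similarity, its partner must be large. By Lemma~\ref{lem:block}, this forces every block to use up a definite amount of growth.

\begin{lemma}\label{lem:ratio}
$K\le 4\,(w(E)/\wmin)\ln n$.
\end{lemma}
\begin{proof}
Consider a block of $\ell$, and name the sides so that $a\le c$. By Lemma~\ref{lem:block}, the first side, at that time a cluster $A$, merges with a cluster $B$ such that
\[
\frac{\wmin}{|A||B|}\le\W(A,B)\le\frac{w(\ell)}{ac}.
\]
Put $z=\wmin/w(\ell)\in(0,1]$. Then $|A||B|\ge zac\ge za^2$, so
\[
a'^{\,2}\ge(|A|+|B|)^2\ge a^2(1+2z).
\]
The growth of the block is therefore at least $\frac12\ln(1+2z)\ge z/2$. Each block thus contributes at least $\wmin/2$ to the sum in Lemma~\ref{lem:budget}.
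\end{proof}

Since $w(E)/\wmin\ge m$, Theorem~\ref{thm:main}(a) follows from Lemma~\ref{lem:impl} and~\eqref{eq:RK}.

\subsection{Integer weights}

If the merge of $A$ and $B$ nearly ties with the link between $A$ and $C$, then the fraction $w(A,B)/|B|$ is close to $w(A,C)/|C|$. In a block of small growth, this fraction has a small denominator. With integer weights there are few such fractions, and this limits the number of blocks.

The \emph{class} of a cluster is the largest power of two not exceeding its size. A block is \emph{regular} if neither side changes class during it. A \emph{phase} is the set of all regular blocks of one link in which the two sides have given classes. We consider only nonempty phases.

\begin{lemma}\label{lem:phase}
Suppose that the weights are integers. Consider a phase of a link of weight $w$, with classes $x\le y$ and total growth $g$. It contains $O(g^{2/3}(xw)^{1/3})$ blocks.
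\end{lemma}

\begin{lemma}\label{lem:integer}
If the weights are integers, then $K=O\big(\sqrt m\,(n\cdot w(E))^{1/3}\log n\big)$.
\end{lemma}

The second lemma follows from the first by H\"older's inequality; both are proved in Appendix~\ref{app:integer}. We have $\sqrt m\,(n\cdot w(E))^{1/3}\ge m$, because $w(E)\ge m$ and $n\ge\sqrt m$. So Theorem~\ref{thm:main}(b) follows from Lemma~\ref{lem:impl} and~\eqref{eq:RK}.

\subsection{Noisy weights}

We first bound the number of flips by a measure of how often links nearly tie with the maximum. For $\theta>0$, let $t(\theta)$ be the first step with $\lambda_t\le\theta$. Let $L(\theta)$ be the set of links in that step, and let $\W_\theta(\ell)\le\theta$ be their similarities. Define
\[
\kappa(z)=\begin{cases}n&0\le z\le 1/n,\\ 1/z&1/n<z\le2\ln n,\\ 0&z>2\ln n,\end{cases}
\qquad
\Psi=\int_0^\infty\sum_{\ell\in L(\theta)}\kappa\Big(\ln\frac{\theta}{\W_\theta(\ell)}\Big)\frac{d\theta}{\theta}.
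\]

\begin{lemma}\label{lem:psi}
On every input, $R\le\Psi/\ln2+O(m\log n)$.
\end{lemma}

The weight of an edge does not affect the sequence of merges until its endpoints are joined. Until then, noise in that weight makes a near-tie unlikely.

\begin{lemma}\label{lem:smooth}
If the weights are $\phi$-smooth, then $\mathbb E[\Psi]=O(\phi\,m\log^2 n)$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:smooth}. Since necessarily $\phi\ge1$, together with Lemma~\ref{lem:impl} they give Theorem~\ref{thm:main}(c).

\begin{corollary}\label{cor:backward}
Given any positive weights $w$ and any $\epsilon\in(0,1)$, one can compute in expected time $O(\epsilon^{-1}m\log^3 n)$ weights $w'$ with $(1-\epsilon)w\le w'\le w$, together with the exact run of HAC on $w'$. This run is $\epsilon$-close for $w$.
\end{corollary}
\begin{proof}
Draw each $w'(e)$ independently and uniformly from $[(1-\epsilon)w(e),w(e)]$. These weights are $(1/\epsilon)$-smooth. Every similarity under $w'$ is between $1-\epsilon$ and $1$ times its value under $w$, which gives the last claim.
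\end{proof}

\subsection{Arbitrary weights}

Each side of a link takes part in a merge during every block. We can therefore charge a block to whichever side is convenient, for example the smaller side, or the tail in a good orientation. The algorithm does not need to compute that orientation.

\begin{lemma}\label{lem:worst}
On every input, $K\le\min\{\,4n\sqrt m,\ \ 2\bar\alpha n(2+\log_2 n),\ \ mh\,\}$.
\end{lemma}

The proof is in Appendix~\ref{app:worst}. With Lemma~\ref{lem:impl}, \eqref{eq:RK} and $m\le\bar\alpha n$, it gives Theorem~\ref{thm:main}(d).

\section{Lower Bounds}\label{sec:lower}

The combinatorial BMM conjecture is equivalent to the statement that, for every $\epsilon>0$, no combinatorial algorithm detects a triangle in a $k$-vertex graph in $O(k^{3-\epsilon})$ time~\cite{VW18}. We assume it for randomized algorithms too. The word ``combinatorial'' is informal, so the precise content of the next theorem is its reduction, which uses no matrix multiplication.

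\begin{theorem}\label{thm:lower}
Fix $1\le\mu<2$, $\beta>0$ and $\epsilon>0$, and write $m=n^\mu$ and $U=n^\beta$. Under the combinatorial BMM conjecture, no combinatorial algorithm computes average-linkage HAC on all graphs with at most $n$ vertices and at most $m$ edges within any of the following bounds.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item Time $O(n^{-\epsilon}\min\{mU,n\sqrt m\})$, for real weights in $[1,U]$.
\item Time $O(n^{-\epsilon}\min\{mU,m^{5/6}(nU)^{1/3},n\sqrt m\})$, for integer weights in $[1,U]$.
\item Expected time $O(n^{-\epsilon}\min\{mU,n\sqrt m\})$, for $U$-smooth weights.
\end{enumerate}
\end{theorem}

One run of HAC will test $r$ given vertices for membership in a triangle. A \emph{schedule} of length $r$ consists of a weight $D>0$, an integer $S\ge1$, integers $s_1,\dots,s_r\in[1,S]$ and positive weights $q_1,\dots,q_r$, such that the \emph{thresholds} $\tau_i=Ds_i/q_i$ satisfy
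\[
\tau_1\ge4S,\qquad \tau_{i+1}\ge\tau_i+4S\quad(1\le i<r).
\]

\begin{lemma}\label{lem:gadget}
Given a schedule, a graph $H$ on $k$ vertices, and vertices $z_1,\dots,z_r$ of $H$, one can build in $O(k^2+k\tau_r)$ time a graph $G\supseteq H$ with the following properties. It has at most $3k\tau_r$ vertices and at most $|E(H)|+3k\tau_r$ edges, and its weights belong to $\{q_1,\dots,q_r,D,2D\}$. Suppose that some $z_j$ lies in a triangle of $H$. Then in every $\eta$-close run on $G$ with $\eta<1/(\tau_r+1)$, the first merge that joins two vertices $u,v$ of $H$ is such that $u,v,z_i$ form a triangle for some $i$.
\end{lemma}

For real weights we take $s_i=1$. For integer weights we take the ratios $s_i/q_i$ to be many distinct fractions with small numerators and denominators, which is the situation that makes Lemma~\ref{lem:phase} tight. Appendix~\ref{app:lower} proves the lemma and the theorem.

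\section{Conclusion}

A single lazy algorithm computes exact average-linkage HAC in nearly-linear time unless the weights are both widely spread and finely tuned. Its dependence on the density, the weight range and the noise level is conditionally optimal among combinatorial algorithms, up to subpolynomial factors. We have not evaluated it experimentally. We also leave unanswered the question of~\cite{BDGHJL24} whether fast matrix multiplication can lower the exponent for unrestricted weights.

\appendix
\section{Deferred Proofs}\label{app:proofs}

\subsection{Integer Weights}\label{app:integer}

\begin{proof}[Proof of Lemma~\ref{lem:phase}]
A regular block has growth in $(0,\ln4)$. Fix $\delta\in\{2,1,\frac12,\dots\}$, and consider only the blocks of the phase whose growth lies in $(\delta/2,\delta]$. There are at most $2g/\delta$ of them. We will show that there are also at most $O(xw\delta^2)$. The lemma then follows by summing the first bound over $\delta>\delta_0$ and the second over $\delta\le\delta_0$, where $\delta_0=(g/(xw))^{1/3}$.

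In block $j$, let the side of class $x$ grow from $a_j$ to $a'_j$, and the side of class $y$ from $c_j$ to $c'_j$. The intervals $[a_j,a'_j)$ are pairwise disjoint, and so are the intervals $[c_j,c'_j)$.

\emph{Two fractions per block.}
Take the merge that Lemma~\ref{lem:block} provides for the first side, say of $A$ with $B$. Put $p_j=w(A,B)$, $s_j=|B|$ and $f_j=p_j/s_j$. Define $\bar p_j,\bar s_j,\bar f_j$ in the same way for the second side. All numerators and denominators are positive integers. We have $f_j=|A|\cdot\W(A,B)$ and $a_j\le|A|\le a'_j$, so
\[
\frac{w}{c_j}\cdot\frac{a_jc_j}{a'_jc'_j}\ \le\ f_j\ \le\ \frac{w}{c_j}\cdot\frac{a'_j}{a_j}.
\]
This and the symmetric statement give
\begin{equation}\label{eq:near}
\big|\ln c_j-\ln(w/f_j)\big|\le\delta,\qquad \big|\ln a_j-\ln(w/\bar f_j)\big|\le\delta.
\end{equation}
In particular $f_j\le8w/y$ and $\bar f_j\le8w/x$. Moreover,
\[
s_j\le a'_j-a_j\le a'_j\ln(a'_j/a_j)\le2x\delta,
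\]
and hence $p_j\le16x\delta w/y$. So the number $Q$ of distinct values of $f_j$ satisfies
\begin{equation}\label{eq:Q}
Q\le 32\,x^2\delta^2w/y.
\end{equation}

\emph{Blocks with $\ln(c'_j/c_j)>\delta/4$.}
For these blocks the numbers $\ln c_j$ are more than $\delta/4$ apart. By~\eqref{eq:near}, at most $8$ of them share a value of $f_j$. Their number is at most $8Q$, which is $O(xw\delta^2)$ because $x\le y$.

\emph{The remaining blocks.}
Suppose that there are $r\ge1$ of them. Each has $\ln(a'_j/a_j)>\delta/4$, so by the same argument at most $8$ of them share a value of $\bar f_j$.

By~\eqref{eq:near}, the intervals $[c_j,c'_j)$ of the blocks with a given value of $f_j$ lie in a single interval $[c,c']$ with $c'<2y$ and $\ln(c'/c)\le3\delta$. That interval has length at most $6y\delta$. Since $\bar s_j\le c'_j-c_j$, we obtain $\sum_j\bar s_j\le6Qy\delta$.

At least $r/2$ of the remaining blocks therefore have $\bar s_j\le T$, where $T=12Qy\delta/r$. They also have $\bar p_j\le8Tw/x$, so they exhibit at most $8T^2w/x$ values of $\bar f_j$. Thus $r/2\le64T^2w/x$. Substituting for $T$ and using~\eqref{eq:Q},
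\[
r^3=O(Q^2y^2\delta^2w/x)=O(x^3w^3\delta^6).
\]
Hence $r=O(xw\delta^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:integer}]
For each edge, at most $2\log_2n$ merges change the class of the cluster of one of its endpoints. Assign each link to one of its edges. Links assigned to the same edge have disjoint lifetimes. An irregular block covers a class change of the assigned edge, and such a change occurs between any two successive phases of a link. So there are at most $2m\log_2n$ irregular blocks and at most $2m+2m\log_2n$ phases.

Write $g,x,w$ for the parameters of a phase in Lemma~\ref{lem:phase}. By Lemma~\ref{lem:budget}, $\sum gw\le2w(E)\ln n$, where the sum is over all phases.

To bound $\sum gx$, fix $x$. The inclusion-minimal clusters of size at least $x$ in the dendrogram are disjoint. Picking one vertex from each gives a set of at most $n/x$ vertices that meets every cluster of size at least $x$. A block in a phase with smaller class $x$ separates two vertices of this set. It also separates the endpoints of an edge. By Lemma~\ref{lem:budget}, these phases have total growth at most $2\min\{m,n^2/x^2\}\ln n$. Summing over the powers of two,
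\[
\sum gx\le2\ln n\sum_x\min\{mx,\ n^2/x\}=O(n\sqrt m\log n).
\]
By Lemma~\ref{lem:phase} and H\"older's inequality, the number of regular blocks is at most a constant times
\[
\sum(gx)^{1/3}(gw)^{1/3}\le\Big(\sum1\Big)^{1/3}\Big(\sum gx\Big)^{1/3}\Big(\sum gw\Big)^{1/3}
=O\big((m\cdot n\sqrt m\cdot w(E))^{1/3}\log n\big).
\]
This is the claimed bound, and it dominates the number of irregular blocks.
\end{proof}

\subsection{Noisy Weights}\label{app:smooth}

\begin{proof}[Proof of Lemma~\ref{lem:psi}]
Consider a link $\ell$ with $r\ge3$ flips, and use the notation of Lemma~\ref{lem:flip}. Put $\gamma_i=\ln(\sigma_i/\sigma_{i+1})$ for $i<r$. A side gains at least one vertex between two flips, so $\gamma_i\ge1/n$. Also $\sum_i\gamma_i\le2\ln n$.

Let $i\le r-2$ and $\theta\in[\sigma_{i+1},\sigma_i)$. By Lemma~\ref{lem:flip}(i),
\[
\lambda_{t_i}\ge\sigma_i>\theta\ge\sigma_{i+1}\ge\lambda_{t_{i+2}},
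\]
so $t_i<t(\theta)\le t_{i+2}$. Hence $\ell\in L(\theta)$ and $\W_\theta(\ell)\ge\sigma_{i+2}$. The function $\kappa$ is nonincreasing, and $\ln(\theta/\sigma_{i+2})\in[1/n,2\ln n]$. So on this range of $\theta$ the link contributes to $\Psi$ at least
\[
\int_{\sigma_{i+1}}^{\sigma_i}\frac{d\theta}{\theta\ln(\theta/\sigma_{i+2})}
=\ln\frac{\gamma_i+\gamma_{i+1}}{\gamma_{i+1}}
\ge\ln2+\frac12\ln\frac{\gamma_i}{\gamma_{i+1}},
\]
by the inequality of arithmetic and geometric means. The ranges for different $i$ are disjoint, and the last terms telescope. The link therefore contributes at least $(r-2)\ln2-\frac12\ln(2n\ln n)$. This also holds trivially when $r\le2$. Summing over the at most $2m$ links proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:smooth}]
Divide the term of each link $\ell\in L(\theta)$ among its edges in proportion to their weights. That is, let
\[
Y_e(\theta)=\frac{w(e)}{w(\ell)}\,\kappa\Big(\ln\frac{\theta}{\W_\theta(\ell)}\Big)\quad\text{if } e\in\ell\in L(\theta),
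\]
and $Y_e(\theta)=0$ if $e$ lies inside a cluster in step $t(\theta)$. Then $\Psi=\sum_e\int_0^\infty Y_e(\theta)\,d\theta/\theta$.

Fix $e$, $\theta$ and all weights other than $w(e)$, and write $b=b_e$. Call a value $x\in(0,b]$ of $w(e)$ \emph{open} if $e$ joins two different clusters in step $t(\theta)$. We claim that all open values give the same clustering in step $t(\theta)$.

Compare the runs for two open values, and suppose inductively that they have reached the same clustering by merges of similarity greater than $\theta$. Suppose that the next merge of one run also has similarity greater than $\theta$. Since its value is open, that merge does not use the link containing $e$. It uses the best of the other links, which has the same similarity in both runs. So the next merge of the other run has similarity greater than $\theta$ as well. It too must avoid the link containing $e$, and hence it is the same merge. This proves the claim.

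Assume that an open value exists, since otherwise $Y_e(\theta)=0$. In the common clustering, let $e$ join $A$ and $C$, and let $w_0$ be the weight of the other edges between them. Put $T=\theta|A||C|\le\theta n^2$. For an open value $x$, set $y=x+w_0$. Then $y\le T$, $x\le\min\{b,T\}$, and $Y_e(\theta)=(x/y)\,\kappa(\ln(T/y))$. Taking the expectation over $x$,
\[
\mathbb E[Y_e(\theta)]\le\frac{\phi}{b}\min\{b,T\}\int_0^T\kappa\Big(\ln\frac Ty\Big)\frac{dy}{y}
\le\phi\,\min\Big\{1,\frac{\theta n^2}{b}\Big\}\big(1+\ln(2n\ln n)\big).
\]
The right side does not depend on the weights we fixed, so the bound holds unconditionally. Its integral against $d\theta/\theta$ over $0<\theta\le bn^3$ is $O(\phi\log^2n)$.

Finally, $Y_e(\theta)>0$ requires $w(\ell)\ge\W_\theta(\ell)\ge\theta/n^2$. Since $\kappa\le n$, we always have $Y_e(\theta)\le bn^3/\theta$. So the range $\theta>bn^3$ contributes at most $1$. Summing over the edges completes the proof.
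\end{proof}

\subsection{Arbitrary Weights}\label{app:worst}

\begin{proof}[Proof of Lemma~\ref{lem:worst}]
Assign each block to an edge of its link. By Lemma~\ref{lem:budget}, the blocks assigned to one edge cover disjoint sets of merges.

\emph{Height.}
Fix an endpoint of an edge. Every block assigned to the edge covers a merge of the cluster of that endpoint. There are at most $h$ such merges, so $K\le mh$.

\emph{Size.}
Let $s=n/\sqrt m$. In a block with $a\le c$, consider the first covered merge of the first side. At that merge, the side has size $a$ and the other side has size at least $a$. Each endpoint of an edge takes part in at most $s$ merges while its cluster has size at most $s$. So at most $2ms$ blocks have $a\le s$. A block with $a>s$ is determined by the merge, one of the two merged clusters, and the other side of the link. The latter is one of at most $n/s$ current clusters of size greater than $s$. So at most $2n^2/s$ blocks have $a>s$, and $K\le4n\sqrt m$.

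\emph{Arboricity.}
For the analysis only, we maintain an orientation of the links with outdegrees at most $2\bar\alpha$, using the short-path argument of~\cite{BF99}. Start with outdegrees at most $\bar\alpha$. After a merge, surviving links keep their directions, and a new link takes the direction of one of the two links it replaces. Only the merged cluster $Z$ can violate the bound, and by at most $2\bar\alpha$.

Let $B_j$ be the set of clusters reachable from $Z$ by a directed path of length at most $j$. If all clusters in $B_j$ have outdegree at least $2\bar\alpha$, then $B_{j+1}$ spans at least $2\bar\alpha|B_j|$ links, so $|B_{j+1}|\ge2|B_j|$. Hence a path of length at most $\log_2n$ leads from $Z$ to a cluster of outdegree less than $2\bar\alpha$. Reversing it lowers the outdegree of $Z$ by one and creates no new violation. We repeat this until $Z$ satisfies the bound. Over the whole run, at most $2\bar\alpha n\log_2n$ link reversals occur.

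If the link of a block is reversed after one of the covered merges, charge the block to that reversal. Otherwise the same side is the tail throughout the block, and it takes part in a covered merge. At most $4\bar\alpha$ links leave the two clusters of a merge, so there are at most $4\bar\alpha n$ blocks of this kind.
\end{proof}

\subsection{Lower Bounds}\label{app:lower}

\begin{proof}[Proof of Lemma~\ref{lem:gadget}]
\emph{Construction.}
A vertex $v$ of $H$ is \emph{marked in round $i$} if it is adjacent to $z_i$. Put $\tau_{r+1}=\tau_r+4S$, and let no vertex be marked in round $r+1$. For each $v$, successively choose integers $N_1(v),\dots,N_{r+1}(v)$ such that $N_{i+1}(v)\equiv N_i(v)\pmod{s_i}$ and
\[
N_i(v)\in\begin{cases}(\tau_i-1-S,\ \tau_i-1]&\text{if $v$ is marked in round $i$,}\\ [\tau_i+1,\ \tau_i+1+S)&\text{otherwise.}\end{cases}
\]
This is possible because each interval contains $S$ consecutive integers. By the spacing of the thresholds, the $N_i(v)$ are positive and increasing, and $N_j(v)\ge\tau_i+1$ whenever $j>i$.

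A \emph{star} of size $s$ is a center joined to $s-1$ pendant vertices by edges of weight $2D$. Give the edges of $H$ weight $D$. Make each vertex $v$ of $H$ the center of a star of size $N_1(v)$. For each $i\le r$, attach to $v$ a further $(N_{i+1}(v)-N_i(v))/s_i$ stars of size $s_i$, each by an edge of weight $q_i$ from its center to $v$. These are the \emph{satellites of type $i$}. The tree attached to $v$, including $v$, has $N_{r+1}(v)\le\tau_r+6S\le3\tau_r$ vertices. This gives the size and time bounds. Note that $q_i\le D$, since $\tau_i\ge s_i$.

\emph{The order of merges.}
Call a pair of clusters \emph{blocked} if another pair has at least $1+1/\tau_r$ times its similarity. Since $\eta<1/(\tau_r+1)$, a blocked pair is not merged. Call the first merge that joins two vertices of $H$ \emph{decisive}. It exists because $H$ has an edge. We consider the run up to and including this merge. Before it, every cluster is a subtree of one attached tree, so every link is a single edge.

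Suppose that a cluster $A$ contains the center of a star but not the whole star. Then $A$ has a link of similarity $2D/|A|$ to a pendant vertex. Every link of $A$ that is not a star edge has similarity at most $D/|A|$, and is blocked. So a star is complete before its center takes part in a merge along any other edge.

Now let $A$ be the cluster of a vertex $v$ of $H$. Its link to an unabsorbed satellite of type $i$ has similarity at least $q_i/(s_i|A|)=D/(\tau_i|A|)$, with equality once the satellite is complete. As $\tau_j/\tau_i\ge1+1/\tau_r$ for $j>i$, the satellites of $v$ are absorbed in order of type. Define the \emph{stage} of $v$ as the smallest type of an unabsorbed satellite, or $r+1$ if there is none. We obtain two facts.
\begin{enumerate}[label=(\arabic*),itemsep=0pt]
\item Until $v$ absorbs a satellite of type $i$, its cluster has size at most $N_i(v)$.
\item If the star of $v$ is complete and $v$ has stage $i$, its cluster has size at least $N_i(v)$.
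\end{enumerate}

\emph{The decisive merge.}
Let $u',v',z_j$ be a triangle, so that $u'$ and $v'$ are marked in round $j$. Neither of them absorbs a satellite of type $j$ before the decisive merge. Indeed, the first to do so, with cluster $A$, would merge at similarity $D/(\tau_j|A|)$. By (1), the link $u'v'$ would then have similarity at least $D/((\tau_j-1)|A|)$, which blocks that merge. So, by (1) again, $u'v'$ has similarity at least $D/\tau_r^2$ at the time of the decisive merge.

Let the decisive merge join the clusters $A\ni u$ and $C\ni v$, where $uv\in E(H)$. Let $u$ and $v$ have stages $i\le i'$. Both of their stars are complete. If $i=r+1$, then $\W(A,C)\le D/(\tau_r+1)^2$ by (2), and the merge is blocked by $u'v'$. So $i\le r$, and $A$ has a link of similarity at least $D/(\tau_i|A|)$ to a satellite. The merge has similarity $D/(|A||C|)$ and is not blocked, so $|C|<\tau_i+1$. By (2), $N_{i'}(v)<\tau_i+1$. Hence $i'=i$ and $v$ is marked in round $i$. Exchanging the roles of $u$ and $v$ shows that $u$ is marked in round $i$ too. Thus $u,v,z_i$ form a triangle.
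\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $\chi=1-\mu/2\in(0,1/2]$, so that $n\sqrt m=mn^\chi$. The running time to be excluded is $O(mn^{\gamma-\epsilon})$, where $\gamma=\min\{\beta,\chi\}$ in parts (a) and (c), and $\gamma=\min\{\beta,(\beta+\chi)/3,\chi\}$ in part (b). Fix $\rho>0$ with $\gamma-\epsilon/2<\rho<\gamma$.

Given a graph $H$ on a large number $k$ of vertices, let $n=\lceil k^{2/\mu}\rceil$, so that $k^2\le m=O(k^2)$. In each case we give a schedule of length $r$ with $\Omega(n^\rho/\log n)\le r\le O(n^\rho)$ and $k\tau_r=o(n)$. The graph of Lemma~\ref{lem:gadget} then has at most $n$ vertices and at most $k^2/2+o(n)\le m$ edges. Also $r\le k$, since $\rho<\chi\le\mu/2$.

\emph{(a)} Take $r=\lceil n^\rho\rceil$, $S=s_i=1$, $D=4r$ and $q_i=r/i$. Then $\tau_i=4i$, so $k\tau_r=o(n)$. All weights lie in $[1,8r]\subseteq[1,U]$.

\emph{(b)} The numbers $\beta-\rho$ and $\chi-\rho$ are positive, and their sum exceeds $\rho$. So we can write $\rho=\rho_1+\rho_2$ with $0<\rho_1<\beta-\rho$ and $0<\rho_2<\chi-\rho$. Let $P=\lceil n^{\rho_1}\rceil$, $S=\lceil n^{\rho_2}\rceil$ and $D=4SP^2$.

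Take all pairs $(s,q)$ in which $q$ is a prime in $(P/2,P]$ and $s\in[1,S]$ is an integer not divisible by $q$, in increasing order of $s/q$. By the prime number theorem there are $\Omega(SP/\log P)$ such pairs. The fractions $s/q$ are in lowest terms, so they are distinct and differ by at least $1/P^2$. Each is at least $1/P$. Hence the pairs form a schedule. We have $\tau_r\le8S^2P$, so $k\tau_r=O(n^{\mu/2+\rho+\rho_2})=o(n)$. All weights are integers, and the largest is $8SP^2=O(n^{\rho+\rho_1})=o(U)$.

\emph{(c)} Use the graph from (a), and multiply its weights by independent uniform factors from $[1-1/U,1]$. The result is $U$-smooth. As in Corollary~\ref{cor:backward}, an exact run on it is $(1/U)$-close for the original weights, and $1/U<1/(4r+1)$.

In each case, cover $V(H)$ by $\lceil k/r\rceil$ sets of $r$ vertices. For each set, build the graph of Lemma~\ref{lem:gadget} and run the assumed algorithm. Then test whether the first two vertices of $H$ to be joined, if there are any, have a common neighbor in $H$. These two vertices are adjacent, so a successful test exhibits a triangle. By the lemma, some test succeeds if $H$ has a triangle. The total time, in expectation for (c), is
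\[
O(k/r)\cdot O(m+mn^{\gamma-\epsilon})=\tO\big(k^3(n^{-\rho}+n^{-\epsilon/2})\big)=k^{3-\Omega(1)},
\]
which contradicts the conjecture.
\end{proof}

\end{document}
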